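\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\ran}{\operatorname{ran}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\title{\LARGE\bf On Sharp Range Conditions for Irregular Dissipative Differential-Algebraic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider differential-algebraic equations $\frac{d}{dt}Ex=Ax$ on Hilbert spaces, where $0\le E\le I$, the operator $A$ is closed and is dissipative on $D=A^{-1}(\ran E)$, and $\ker E\cap\ker A=\{0\}$. A Lumer-Phillips-type theorem of Alalabi, Bociu, Jacob and Morris is based on the condition $\ran E\subseteq\ran(E-A)$ and assumes that $\ran E$ is closed. We show that, without the closed-range assumption, zero can be the only solution on every time interval. We then determine how much the range condition has to be strengthened. If $\varphi(\mu)$ and $\mu/\varphi(\mu)$ are positive and nondecreasing, the condition $\ran\varphi(E)\subseteq\ran(E-A)$ guarantees solutions for a dense set of initial values in $\overline{ED}$ if and only if $\int_0^1d\mu/\varphi(\mu)<\infty$. For $\varphi(\mu)=\mu^\theta$ with $0<\theta\le1$, a given number $n\ge1$ of consistency conditions on the initial value guarantees a mild solution if and only if $\theta\le1-\frac1{2n}$. Both thresholds remain sharp for energy-conserving systems.
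\end{abstract}

\section{Introduction}

Energy-based models of incompressible flow, poroelasticity and other constrained processes lead to differential-algebraic equations (DAEs) of the form
\begin{equation}\label{dae}
\frac{d}{dt}Ex(t)=Ax(t),\qquad t\in[0,T),\qquad (Ex)(0)=z;
\end{equation}
see \cite{MMW,MZ}. Here $\cX$ is a complex Hilbert space, $E\in\cL(\cX)$ is self-adjoint and nonnegative, and $A:D(A)\subset\cX\to\cX$ is closed and densely defined. After multiplying the equation by a constant, we assume $\|E\|\le1$. The form $\langle Ex,x\rangle$ represents the energy. It does not increase along differentiable solutions if $A$ is dissipative on
\[
D:=\{x\in D(A):Ax\in\ran E\}.
\]

Existence theorems for \eqref{dae} combine dissipativity with a condition on the range of the pencil. Most of them assume regularity, that is, bounded invertibility of $sE-A$ for some $s$ \cite{EJM,GR,JM,MZ}. Regular dissipative pencils have complex resolvent index at most three \cite{EJMRT,EJM}, so a fixed number of consistency conditions on the initial value ensures solvability \cite[Theorem 2.2]{EJM}.

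For irregular dissipative pencils, uniqueness was characterized by Mehl, Mehrmann and Wojtylak \cite{MMW}. An existence theorem of Showalter \cite[Chapter V, Theorem 4.1]{Sho} requires surjectivity onto the dual of the space defined by the energy seminorm. In the present setting this means
\begin{equation}\label{sho}
\ran E^{1/2}\subseteq\ran(E-A).
\end{equation}
Recently, Alalabi, Bociu, Jacob and Morris \cite[Theorem 3]{ABJM} obtained a contraction semigroup on the dynamic subspace from dissipativity on $D$, the condition $\ker E\cap D=\{0\}$, and
\begin{equation}\label{abjm}
\ran E\subseteq\ran(E-A).
\end{equation}
They assume that $\ran E$ is closed, in which case \eqref{sho} and \eqref{abjm} coincide.

Our purpose is to find out how far this result extends when $\ran E$ is not closed. Conditions \eqref{sho} and \eqref{abjm} are then two different members of the family
\begin{equation}\label{range}
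\ran\varphi(E)\subseteq\ran(E-A),
\end{equation}
where $\varphi(\mu)$ and $\mu/\varphi(\mu)$ are positive and nondecreasing on $(0,1]$. Assume that $A|_D$ is dissipative and $\ker E\cap\ker A=\{0\}$. We prove that the boundary between solvability and nonsolvability is the Osgood-type condition
\begin{equation}\label{osgood}
\int_0^1\frac{d\mu}{\varphi(\mu)}<\infty .
\end{equation}
If \eqref{range} and \eqref{osgood} hold, then the initial values of global classical solutions are dense in $\overline{ED}$. No larger space is possible. If \eqref{osgood} fails, then there is a system satisfying \eqref{range}, with $E$ injective and $A$ maximal dissipative, that has no nonzero mild solution on any interval. In particular, \eqref{abjm} is not sufficient, while \eqref{sho} is much stronger than necessary.

For $\varphi(\mu)=\mu^\theta$ with $0<\theta<1$ we obtain a quantitative result. The least number $n\ge1$ of consistency conditions that guarantees a mild solution for every such system is
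\[
n=\Big\lceil\frac{1}{2(1-\theta)}\Big\rceil .
\]
The case $n=1$ corresponds to Showalter's theorem. In contrast to the regular theory, the number is unbounded as $\theta\to1$, even if $A$ is bounded and skew-adjoint.

The proofs use several classical ideas. Non-quasianalyticity conditions on resolvent growth appear in the theory of the abstract Cauchy problem \cite{Bea,Cha}. Our infinite products of resolvents are operator versions of the infinite convolutions in the Denjoy-Carleman theorem \cite[Section 1.3]{Hor}. They serve as regularizing operators in the sense of \cite{deL}, and we control them by a two-norm inequality of the kind used in \cite{ITM}. The nonexistence result rests on a variant of the uniqueness theorems of Levinson and Beurling \cite[Chapter VII]{Koo}.

Section \ref{sec2} proves solvability under \eqref{osgood}. Section \ref{sec3} constructs the systems without nonzero solutions, including conservative ones. The powers $\mu^\theta$ are treated in Section \ref{sec4}.\\

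\noindent\textit{Notation.}
We write $\langle x,y\rangle_E:=\langle Ex,y\rangle$ and $|x|_E:=\|E^{1/2}x\|$. An operator that does not increase $|\cdot|_E$ is called an $E$-contraction. The letter $C$ stands for a constant that may change from line to line.

\section{Solvability of Irregular Systems}\label{sec2}

The systems $\frac{d}{dt}Ex=AQx$ of \cite{ABJM}, with $Q$ boundedly invertible and $Q^*E\ge0$, take the form \eqref{dae} after multiplication by $Q^*$. We therefore work with \eqref{dae} throughout.

\begin{defn}
A \emph{gauge} is a continuous nondecreasing function $\varphi:[0,1]\to[0,\infty)$, positive on $(0,1]$, such that $\psi(\mu):=\mu/\varphi(\mu)$ is nondecreasing on $(0,1]$. We set $\psi(0):=0$. The pair $(E,A)$ is \emph{$\varphi$-admissible} if
\begin{enumerate}
\item $A|_D$ is dissipative;
\item $\ker E\cap\ker A=\{0\}$;
\item $\ran\varphi(E)\subseteq\ran(E-A)$.
\end{enumerate}
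\end{defn}

Since $E=\varphi(E)\psi(E)$, the third condition implies \eqref{abjm}. It is equivalent to \eqref{abjm} if $\ran E$ is closed and $\varphi(0)=0$. By monotonicity of $\psi$, condition \eqref{osgood} is equivalent to $\sum_k\psi(2^{-k})<\infty$, and also to $\sum_k\psi(4^{-k})<\infty$.

\begin{defn}
Let $0<T\le\infty$. A function $x\in L^1_{\rm loc}([0,T);\cX)$ is a \emph{mild solution} with initial value $z$ if, for almost every $t$,
\begin{equation}\label{mild}
y(t):=\int_0^tx(\tau)\,d\tau\in D(A),\qquad Ay(t)=Ex(t)-z .
\end{equation}
It is a \emph{classical solution} if $x\in C^1([0,T);\cX)$ takes values in $D(A)$ and satisfies \eqref{dae}.
\end{defn}

Consistency conditions are described by the Wong sequence (compare \cite{Tro})
\[
D_0:=\cX,\qquad D_{n+1}:=\{x\in D(A):Ax\in ED_n\}.
\]
These spaces decrease, and $D_1=D$. We say that $z$ satisfies $n$ consistency conditions if $z\in ED_n$. The first lemma collects standard consequences of dissipativity.

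\begin{lemma}\label{basic}
Let $(E,A)$ be $\varphi$-admissible. Then $E-A$ is injective, the operators
\[
B:=(E-A)^{-1}\varphi(E),\qquad R:=(E-A)^{-1}E=B\psi(E)
\]
are bounded, $D_n=\ran R^n$, and
\begin{equation}\label{firm}
|Rx|_E^2\le\Re\langle x,Rx\rangle_E,\qquad x\in\cX .
\end{equation}
In particular, $2R-I$, $R$ and $I-R$ are $E$-contractions. Moreover, each $z$ has at most one mild solution on $[0,T)$. If there is a continuous one, then $z\in\overline{ED}$.
\end{lemma}

\begin{proof}
If $Ax=Ex$, then $x\in D$ and $|x|_E^2=\Re\langle Ax,x\rangle\le0$. Hence $Ex=Ax=0$ and $x=0$. The operator $B$ is everywhere defined and closed, so it is bounded. Since $ARx=E(Rx-x)$, we have $Rx\in D$, and $\Re\langle ARx,Rx\rangle\le0$ is \eqref{firm}.

Suppose that $D_n=\ran R^n$. The identity $ARx=E(Rx-x)$ gives $RD_n\subseteq D_{n+1}$. Conversely, if $x\in D_{n+1}\subseteq D_n$ and $Ax=Ev$ with $v\in D_n$, then $x=R(x-v)\in RD_n$.

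Let $x$ be a mild solution with $z=0$. Then $y(t)\in D$ and $\frac{d}{dt}|y|_E^2=2\Re\langle Ay,y\rangle\le0$ almost everywhere. Thus $Ey=0$ and $Ay=E\dot y=0$, so $y=0$. Finally, if $x$ is a continuous mild solution, then \eqref{mild} holds for all $t$ because $A$ is closed. Hence $z=Ex(0)$, $y(t)\in D$, and $z=\lim_{t\to0}Ey(t)/t\in\overline{ED}$.
\end{proof}

Let $\cH$ be the completion of $\cX/\ker E$ with respect to $|\cdot|_E$, and let $\iota:\cX\to\cH$ be the canonical map. By \eqref{firm}, there is a bounded accretive operator $\widehat R$ on $\cH$ with $\widehat R\iota=\iota R$. It determines a semigroup on a subspace of $\cH$, but the orbits need not come from functions with values in $\cX$. The next lemma gives a way to return to $\cX$.

\begin{lemma}\label{lift}
Let $(E,A)$ be $\varphi$-admissible. Suppose that $\Gamma\in\cL(\cX)$ commutes with $R$ and that $\|\Gamma v\|\le M|v|_E$ for all $v\in\cX$.
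\begin{enumerate}
\item For $v\in D$ there is a classical solution on $[0,\infty)$ with $x(0)=\Gamma v$.
\item If $\Gamma=R^n$ with $n\ge1$, then for $v\in\cX$ there is a continuous mild solution on $[0,\infty)$ with $z=ER^nv$.
\end{enumerate}
In both cases $\|x(t)\|\le M|v|_E$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Since $\widehat R$ is accretive, $\ker\widehat R=\ker\widehat R^*$. Thus $\cH=\ker\widehat R\oplus\cH_0$, where $\cH_0:=\overline{\ran\widehat R}$. Define $A_0:=I-(\widehat R|_{\cH_0})^{-1}$, with domain $\ran\widehat R$. By \eqref{firm}, $A_0$ is dissipative, and $I-A_0$ maps onto $\cH_0$. By the Lumer-Phillips theorem, $A_0$ generates a contraction semigroup $S(t)$ on $\cH_0$. As $\widehat RA_0=\widehat R-I$ on $D(A_0)$,
\begin{equation}\label{orbit}
\widehat R\big(S(t)h-h\big)=(\widehat R-I)\int_0^tS(\tau)h\,d\tau,\qquad h\in\cH_0 .
\end{equation}
By assumption there is $\widehat\Gamma\in\cL(\cH,\cX)$ with $\widehat\Gamma\iota=\Gamma$, $\|\widehat\Gamma\|\le M$ and $\widehat\Gamma\widehat R=R\widehat\Gamma$.

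Let $h$ be the orthogonal projection of $\iota v$ onto $\cH_0$. Put $x(t):=\widehat\Gamma S(t)h$, and define $y$ as in \eqref{mild}. Applying $\widehat\Gamma$ to \eqref{orbit} gives $y(t)=R\big(y(t)-x(t)+x(0)\big)$. Hence $y(t)\in D(A)$ and $Ay(t)=Ex(t)-Ex(0)$.

If $v\in D=\ran R$, then $h=\iota v\in D(A_0)$. In this case $x(0)=\Gamma v$ and $x\in C^1$, and $x$ is classical because $A$ is closed. If $\Gamma=R^n$, then $\iota x(0)=\widehat R^nh=\widehat R^n\iota v=\iota R^nv$, so $Ex(0)=ER^nv$.
\end{proof}

We construct $\Gamma$ from the operators $s(sE-A)^{-1}E$ with large $s$. The following two-norm estimate is the main tool.

\begin{lemma}\label{twonorm}
Let $(E,A)$ be $\varphi$-admissible, and suppose that $\|Rx\|\le a(\|x\|+L|x|_E)$ for all $x\in\cX$, where $a,L>0$. If $s\ge1$ and $sa<1$, then $I+(s-1)R$ is boundedly invertible. The operator $P_s:=sR(I+(s-1)R)^{-1}$ is an $E$-contraction, and
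\[
\|P_sv\|\le\frac{sa}{1-sa}\big(\|v\|+L|v|_E\big),\qquad
|(I-P_s)Rv|_E\le\frac{|v|_E}{s},\qquad v\in\cX .
\]
\end{lemma}

\begin{proof}
Let $1\le\sigma\le s$, $u\in\cX$ and $v:=u+(\sigma-1)Ru$. By \eqref{firm}, $\Re\langle v,u\rangle_E\ge|u|_E^2$ and $\Re\langle v,Ru\rangle_E\ge\sigma|Ru|_E^2$. Thus $|u|_E\le|v|_E$ and $|\sigma Ru|_E\le|v|_E$. Since $\|u\|\le\|v\|+\|\sigma Ru\|$, we obtain
\[
\|\sigma Ru\|\le sa\big(\|v\|+\|\sigma Ru\|+L|v|_E\big),
\quad\text{and hence}\quad
\|\sigma Ru\|\le\frac{sa}{1-sa}\big(\|v\|+L|v|_E\big).
\]
It follows that $I+(\sigma-1)R$ is bounded below, uniformly for $\sigma\in[1,s]$. It is invertible for $\sigma=1$, and therefore for $\sigma=s$ by the method of continuity. The estimates above, with $\sigma=s$, give the first two assertions on $P_s$. The last one follows from $(I-P_s)R=s^{-1}P_s(I-R)$.
\end{proof}

\begin{theorem}\label{thm-exist}
Let $\varphi$ be a gauge satisfying \eqref{osgood}, and let $(E,A)$ be $\varphi$-admissible. Then for every $v\in D$ and $\varepsilon>0$ there is a bounded classical solution $x$ on $[0,\infty)$ with $|x(0)-v|_E<\varepsilon$. In particular, the initial values $z$ of such solutions form a dense subspace of $\overline{ED}$.
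\end{theorem}

\begin{proof}
Since $\varphi$ and $\psi$ are nondecreasing, for $\mu\in[0,1]$ and $k\ge0$ we have
\[
\psi(\mu)\le\psi(2^{-k})\max\{1,2^k\mu\}\le\psi(2^{-k})\max\{1,2^k\mu^{1/2}\}.
\]
Put $a_k:=(1+\|B\|)\psi(2^{-k})$ and $s_k:=1/(5a_k)$. The spectral theorem gives $\|Rx\|\le a_k(\|x\|+2^k|x|_E)$. By \eqref{osgood}, $\varepsilon_m:=\sum_{k\ge m}1/s_k\to0$. From now on, all indices are so large that $s_k\ge1$. Lemma \ref{twonorm} yields
\[
\|P_{s_k}x\|\le\tfrac14\big(\|x\|+2^k|x|_E\big).
\]
The factors of $\Pi_{m,N}:=P_{s_m}P_{s_{m+1}}\cdots P_{s_N}$ are commuting $E$-contractions. We apply the last inequality to them from left to right. Since $\sum_{k\ge m}4^{m-k-1}2^k=2^{m-1}$, this gives
\begin{equation}\label{prod}
\|\Pi_{m,N}x\|\le4^{m-N-1}\|x\|+2^{m-1}|x|_E .
\end{equation}
By telescoping and Lemma \ref{twonorm}, we also have
\begin{equation}\label{approx}
|(I-\Pi_{m,N})Rw|_E\le\varepsilon_m|w|_E,\qquad w\in\cX .
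\end{equation}

We claim that $\Pi_{m,N}x$ converges in $\cX$ as $N\to\infty$. Fix $l>m$, and for $N'>N>l$ let
\[
u:=\Pi_{l,N}x-\Pi_{l,N'}x=\Pi_{l+1,N}(I-\Pi_{N+1,N'})P_{s_l}x .
\]
Since $P_{s_l}x\in\ran R$, \eqref{approx} shows that $|u|_E\to0$ as $N,N'\to\infty$. By \eqref{prod}, $\limsup\|u\|\le2^l|x|_E$. Applying \eqref{prod} to $\Pi_{m,l-1}u$, we find
\[
\limsup_{N,N'\to\infty}\|\Pi_{m,N}x-\Pi_{m,N'}x\|\le4^{m-l}2^l|x|_E .
\]
Letting $l\to\infty$ proves the claim.

The strong limit $\Gamma_m$ commutes with $R$, and $\|\Gamma_mx\|\le2^{m-1}|x|_E$ by \eqref{prod}. Let $v=Rw\in D$. Lemma \ref{lift} provides a bounded classical solution with $x(0)=\Gamma_mv$, and $|\Gamma_mv-v|_E\le\varepsilon_m|w|_E$ by \eqref{approx}. The last assertion follows from $\|Eu\|\le|u|_E$ and Lemma \ref{basic}.
\end{proof}

\section{Systems without Nonzero Solutions}\label{sec3}

We now show that \eqref{osgood} is necessary. The idea is to realize a transport equation on a quasianalytic space of functions. The resolvent preserves this space, whereas the flow produces functions that vanish on an interval. We write $\widehat U(\lambda):=\int U(\vartheta)e^{-i\lambda\vartheta}d\vartheta$ and use the following classical fact.

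\begin{proposition}[{\cite[Chapter III]{Koo}}]\label{logint}
If $U\in L^1(\mathbb R)$ has compact support and $U\ne0$, then $\int_1^\infty\lambda^{-2}\log|\widehat U(\lambda)|\,d\lambda>-\infty$.
\end{proposition}

The next lemma is of Levinson-Beurling type. We prove it in the form that is needed here.

\begin{lemma}\label{qa}
Let $0=N_0<N_1<\cdots$ be integers with $\sum_{k\ge1}1/N_k=\infty$. Let $u\in L^1(0,1)$, and suppose that for each $k\ge1$ there is a polynomial $u_k$ of degree less than $N_k$ with $\|u-u_k\|_{L^1}\le C2^{-k}$. If $u$ vanishes near $0$, then $u=0$.
\end{lemma}

\begin{proof}
Set $U(\vartheta):=u(\sin^2(\vartheta/2))\sin\vartheta$ on $[0,2\pi]$, and extend $U$ by zero. It is supported in $[2\delta,2\pi-2\delta]$ for some $\delta\in(0,1)$. The same substitution turns $u_k$ into a trigonometric polynomial $U_k=\sum_{|m|\le N_k}c_{k,m}e^{im\vartheta}$ with $\|U-U_k\|_{L^1(0,2\pi)}\le C2^{-k}$. In particular, $|c_{k,m}|\le C$.

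Let $\chi_k$ be the convolution of the indicator function of $[\delta,2\pi-\delta]$ with $k$ copies of the uniform probability density on $[-\delta/k,\delta/k]$. Then $0\le\chi_k\le1$, $\chi_kU=U$, and $\chi_k$ is supported in $[0,2\pi]$. Moreover,
\[
|\widehat\chi_k(\tau)|\le\frac2{|\tau|}\Big(\frac{k}{\delta|\tau|}\Big)^k\le\frac{\delta\,2^{-k}}{N_k}\qquad\text{for }|\tau|\ge\frac{2N_k}{\delta},
\]
because $N_k\ge k$. With $c:=1+2/\delta$, it follows for $\lambda\ge cN_k$ that
\[
|\widehat U(\lambda)|\le\|U-U_k\|_{L^1(0,2\pi)}+\sum_{|m|\le N_k}|c_{k,m}|\,|\widehat\chi_k(\lambda-m)|\le C2^{-k}.
\]
Thus $|\widehat U(\lambda)|\le C2^{-\nu(\lambda)}$, where $\nu(\lambda):=\#\{k\ge1:cN_k\le\lambda\}$. Since $\int_1^\infty\lambda^{-2}\nu(\lambda)\,d\lambda=\sum_{k\ge1}1/(cN_k)=\infty$, Proposition \ref{logint} gives $U=0$.
\end{proof}

\begin{theorem}\label{thm-none}
Let $\varphi$ be a gauge for which \eqref{osgood} fails. Then there are a compact injective operator $0\le E\le I$ and a maximal dissipative operator $A$ on $\cX=L^2(0,1)$ such that
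\begin{enumerate}
\item $\ran\varphi(E)\subseteq\ran(sE-A)$ for every $s\in\mathbb C$, and $ED$ is dense in $\cX$;
\item for every $T>0$, the only mild solution on $[0,T)$ is $x=0$, with $z=0$.
\end{enumerate}
If $\varphi(\mu)=O(\mu^\theta)$ as $\mu\to0$ for some $\theta>1/2$, then $A$ is also compact.
\end{theorem}

\begin{proof}
\emph{Step 1: the operator $E$.} Put $\alpha_k:=\psi(4^{-k})/\psi(1)$ and $N_k:=k-1+\lfloor1/\alpha_k\rfloor$ for $k\ge0$. The sequence $(\alpha_k)$ is nonincreasing and not summable, and $0=N_0<N_1<\cdots$. By Cauchy condensation, $\sum_l2^l\alpha_{2^l}=\infty$. Hence $\sum_l\min\{1,2^l\alpha_{2^l}\}=\infty$, and a second use of condensation gives
\begin{equation}\label{div}
\sum_{k\ge1}\frac1{N_k}\ge\frac12\sum_{k\ge1}\min\Big\{\frac1k,\alpha_k\Big\}=\infty .
\end{equation}
Define $w_j:=2^k$ for $N_k\le j<N_{k+1}$. Since $1/\alpha_k\le N_k+2$,
\begin{equation}\label{weights}
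w_0=1,\qquad w_j\le w_{j+1}\le2w_j,\qquad w_j^2\varphi(w_j^{-2})=\frac1{\psi(w_j^{-2})}\le C(j+1).
\end{equation}
Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $(0,1)$, with positive leading coefficients. Let $W$ be the diagonal operator $Wp_j=w_jp_j$, and set $E:=W^{-2}$.

\emph{Step 2: the operator $A$.} Consider the Volterra operator $(Vu)(\xi):=\int_0^\xi u$, and let $\Lambda:=\langle\cdot,p_0\rangle p_0$. The integration formula for Legendre polynomials reads
\[
Vp_j=\tfrac12\Lambda p_j+\beta_{j+1}p_{j+1}-\beta_jp_{j-1},\qquad
\beta_0:=0,\quad\beta_j:=\frac1{2\sqrt{4j^2-1}}\quad(j\ge1).
\]
On polynomials we therefore have $WVW=\frac12\Lambda+J_0$, where
\[
J_0p_j:=b_{j+1}p_{j+1}-b_jp_{j-1},\qquad b_0:=0,\quad b_j:=w_{j-1}w_j\beta_j\quad(j\ge1).
\]
In the basis $(i^jp_j)$, the operator $iJ_0$ is a real symmetric Jacobi matrix, so it has equal deficiency indices. Let $J$ be any skew-adjoint extension of $J_0$. Then $G:=\frac12\Lambda+J$ is maximal accretive.

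Suppose that $Gy=0$, and write $y_j:=\langle y,p_j\rangle$. From $\Re\langle Gy,y\rangle=\frac12|y_0|^2$ we get $y_0=0$, and hence $Jy=0$. Testing against the $p_j$ gives $y_1=0$ and
\begin{equation}\label{rec}
b_{j+1}y_{j+1}=b_jy_{j-1},\qquad j\ge1 .
\end{equation}
Thus $y=0$, and we may define $A:=-G^{-1}$. This operator is dissipative, and $I-A=(G+I)G^{-1}$ is surjective. It is therefore closed, densely defined and maximal dissipative.

\emph{Step 3: the range condition.} By \eqref{weights}, $b_j+b_{j+1}\le Cw_j^2/(j+1)$. Consequently, the tridiagonal matrix of $G\varphi(E)$ has bounded entries, and the entries of the tridiagonal matrix of $GE$ tend to zero. Since $G$ is closed, $\ran\varphi(E)\subseteq D(G)$, the operator $G\varphi(E)$ is bounded, and $K:=GE$ is compact. The identity
\begin{equation}\label{intertwine}
W^{-1}K=VW^{-1}
\end{equation}
holds on polynomials and hence on $\cX$. Since $V$ has no eigenvalues, neither has $K$. By the Fredholm alternative, $I+sK$ is invertible for every $s\in\mathbb C$.

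Given $f\in\cX$, let $x:=(I+sK)^{-1}G\varphi(E)f$. Then $x=G(\varphi(E)f-sEx)$, which means $x\in D(A)$ and $(sE-A)x=\varphi(E)f$. Moreover, $D=\ran K$, and $EK=W^{-1}VW^{-1}$ has dense range. This proves the first assertion.

\emph{Step 4: nonexistence.} Let $x$ be a mild solution on $[0,T)$. For $0<\eta<T$ and $\rho\in C_c^\infty(0,\eta)$, put
\[
x_\rho(t):=\int\rho(\tau)x(t+\tau)\,d\tau=-\int\rho'(\tau)y(t+\tau)\,d\tau,\qquad0\le t<T-\eta .
\]
This function is smooth. By \eqref{mild} and the closedness of $A$, it satisfies $Ax_\rho=E\dot x_\rho$, that is, $x_\rho=-K\dot x_\rho$. By \eqref{intertwine}, $u:=W^{-1}x_\rho$ is a classical solution of $\dot u=-V^{-1}u$ in $L^2(0,1)$.

The operator $-V^{-1}$ is $-d/d\xi$ with zero boundary value at $\xi=0$, which generates the right shift semigroup. Hence $u(t)$ vanishes on $(0,\min\{t,1\})$. On the other hand, $w_j\ge2^k$ for $j\ge N_k$. The first $N_k$ terms of the Legendre series of $u(t)$ therefore approximate $u(t)$ in $L^2$ with error at most $2^{-k}\|x_\rho(t)\|$. By \eqref{div} and Lemma \ref{qa}, $u(t)=0$ for $t>0$. Thus $x_\rho=0$ for all $\eta$ and $\rho$. It follows that $x=0$, and then $z=0$ by \eqref{mild}.

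\emph{Step 5: compactness.} Suppose that $\varphi(\mu)=O(\mu^\theta)$, where we may assume $1/2<\theta<1$. Then $N_k=O(4^{k(1-\theta)})$, and
\[
\sum_j\frac{2j+1}{w_j^2}\le\sum_k4^{-k}N_{k+1}^2<\infty .
\]
The two independent solutions $y_j=(\pm1)^j\sqrt{2j+1}/w_j$ of \eqref{rec} are thus square summable. This is the limit circle case, in which every self-adjoint extension of a Jacobi matrix has compact resolvent \cite[Section 2.6]{Tes}. Hence $G$ has compact resolvent. Since $G$ is injective, $A=-G^{-1}$ is compact.
\end{proof}

\begin{example}
For $\varphi(\mu)=\mu$ the construction gives
\[
Ep_j=4^{-j}p_j,\qquad b_j=\frac{4^{j-1}}{\sqrt{4j^2-1}}\quad(j\ge1).
\]
Both $E$ and $A$ are compact. All hypotheses of \cite[Theorem 3]{ABJM} hold except the closedness of $\ran E$, and there is no nonzero solution.

More generally, consider the gauges $\varphi(\mu)=\mu\big(\beta+\log(1/\mu)\big)^\beta$ with $\beta>0$. Theorem \ref{thm-exist} applies if $\beta>1$. If $\beta\le1$, Theorem \ref{thm-none} gives a counterexample with compact coefficients.
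\end{example}

\subsection{Conservative Systems}

The system in Theorem \ref{thm-none} loses energy through the boundary $\xi=1$. Connecting infinitely many copies in series removes this loss.

\begin{cor}\label{cor-cons}
Let $\varphi$ be a gauge for which \eqref{osgood} fails. Then there is a $\varphi$-admissible pair $(\mathbf E,\mathbf A)$ on a nonzero separable Hilbert space, with $\mathbf E$ injective and $\Re\langle\mathbf Ax,x\rangle=0$ for all $x\in D(\mathbf A)$, that has no nonzero mild solution on any interval $[0,T)$.
\end{cor}

\begin{proof}
We keep the notation of the previous proof and work in the Hardy space $H^2(\mathbb D;\cX)$ of the unit disc. Let $(\mathbf Ex)(\zeta):=Ex(\zeta)$ and
\[
G_\zeta:=G+\frac{\zeta}{1-\zeta}\Lambda=J+\frac{1+\zeta}{2(1-\zeta)}\Lambda .
\]
For $|\zeta|<1$, the operator $G_\zeta$ is maximal accretive and injective, as in Step 2. For $|\zeta|=1$, $\zeta\ne1$, it is skew-adjoint. For $x,y\in H^2(\mathbb D;\cX)$, we define $\mathbf Ax=y$ to mean that $y(\zeta)\in D(G)$ and $x(\zeta)=-G_\zeta y(\zeta)$ for all $\zeta\in\mathbb D$. Equivalently,
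\[
x+y=\Theta\,(x-y),\qquad\Theta(\zeta):=I-2(I+G_\zeta)^{-1}.
\]
The function $\Theta$ is analytic and contractive, with unitary boundary values for $\zeta\ne1$. Multiplication by $\Theta$ is therefore an isometry. Hence $\Re\langle\mathbf Ax,x\rangle=0$ and $I-\mathbf A$ is surjective, so $\mathbf A$ is closed and densely defined.

To verify the range condition, let $f\in H^2(\mathbb D;\cX)$ and set, pointwise in $\zeta$,
\[
g:=(I+K)^{-1}G\varphi(E)f,\qquad h:=\langle\varphi(E)f-Eg,p_0\rangle,\qquad c:=\frac{\zeta h}{1-\zeta/e}.
\]
These functions belong to the respective Hardy spaces. Let $q:=(I+K)^{-1}p_0$. By \eqref{intertwine}, $W^{-1}q=(I+V)^{-1}p_0=e^{-\xi}$, so $\langle Eq,p_0\rangle=1-1/e$. For $x:=g+cq$ and $y:=Ex-\varphi(E)f$ we obtain
\[
-Gy=g-cKq=x-cp_0,\qquad
-\frac{\zeta}{1-\zeta}\Lambda y=\frac{\zeta}{1-\zeta}\big(h-c(1-1/e)\big)p_0=cp_0 .
\]
Thus $x=-G_\zeta y$, that is, $(\mathbf E-\mathbf A)x=\varphi(\mathbf E)f$.

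Finally, let $x$ be a mild solution with initial value $z$. Evaluation at $\zeta=0$ gives a mild solution for $(E,A)$. By Theorem \ref{thm-none}, $z$ and almost every $x(t)$ vanish at $\zeta=0$. Then $x/\zeta$ is a mild solution with initial value $z/\zeta$. By induction, all Taylor coefficients of $x$ and $z$ vanish.
\end{proof}

\section{Consistency Conditions under Fractional Range Conditions}\label{sec4}

Theorem \ref{thm-exist} gives a dense set of initial values, but does not relate it to the spaces $D_n$. We now do this for the gauges $\mu^\theta$. Such gauges occur when a variational problem is posed on a space smaller than its form domain.

\begin{example}
Let $\Omega$ be a smooth bounded domain, $n\ge1$ and $\cX=H^{2n}(\Omega)$. Define
\[
\langle Ex,y\rangle=\int_\Omega x\bar y,\qquad\langle Ax,y\rangle=-\int_\Omega\nabla x\cdot\nabla\bar y .
\]
For $1/2\le\theta\le1$, interpolation shows that the elements of $\ran E^\theta$ represent the functionals $y\mapsto\int_\Omega f\bar y$ with $f\in H^{2n(2\theta-1)}(\Omega)$. By elliptic regularity for the Neumann problem, the pair is $\mu^\theta$-admissible exactly when $\theta\ge1-\frac1{2n}$. For $n\ge2$, condition \eqref{sho} fails and $\ran E$ is not closed.
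\end{example}

To include the endpoint exponent, we need a quadratic estimate. The contraction $2\widehat R-I$ has a unitary dilation $\mathcal U$ \cite[Chapter I]{SNF}. The normal operator $(I+\mathcal U)/2$ has its spectrum on the circle $|\zeta-\frac12|=\frac12$, in which the points $(1+i\omega)^{-1}$, $\omega\in\mathbb R\setminus\{0\}$, are dense. Hence, for rational functions $f_j$ without poles in $|\zeta-\frac12|\le\frac12$, the spectral theorem gives
\begin{equation}\label{dilation}
\sum_j\|f_j(\widehat R)h\|_{\cH}^2\le\|h\|_{\cH}^2\,\sup_{\omega\ne0}\sum_j\Big|f_j\Big(\frac1{1+i\omega}\Big)\Big|^2,\qquad h\in\cH .
\end{equation}
On the right-hand side, $R$ corresponds to $(1+i\omega)^{-1}$ and $P_s$ corresponds to $s/(s+i\omega)$.

\begin{theorem}\label{thm-index}
Let $0<\theta\le1$ and let $n\ge1$ be an integer.
\begin{enumerate}
\item Suppose that $\theta\le1-\frac1{2n}$ and that $(E,A)$ is $\mu^\theta$-admissible. Then
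\begin{equation}\label{key}
\|R^nv\|\le C|v|_E,\qquad v\in\cX .
\end{equation}
Every $z\in ED_n$ has a unique mild solution on $[0,\infty)$, and this solution is bounded and continuous. It is classical if $z\in ED_{n+1}$.
\item Suppose that $\theta>1-\frac1{2n}$. Then there are a $\mu^\theta$-admissible pair, with $E$ injective and $A$ bounded and skew-adjoint, and an initial value $z\in ED_n$ that has no mild solution on any interval $[0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} By Lemmas \ref{basic} and \ref{lift}, it suffices to prove \eqref{key}. Since $\ran E^\theta$ decreases as $\theta$ increases, we may take $\theta=1-\frac1{2n}$. Then $R=BE^{1/(2n)}$, which settles the case $n=1$. Let $n\ge2$. The constants below depend only on $n$ and $\|B\|$.

For $\eta>0$ we have $\mu^{1/(2n)}\le\eta\max\{1,\eta^{-n}\mu^{1/2}\}$. Thus Lemma \ref{twonorm} is available with $a=(1+\|B\|)\eta$ and $L=\eta^{-n}$. Let $\delta:=2^{-2n-1}$. For $j\ge0$, choose $\eta$ so that $2^ja=\delta/(1+\delta)$. Iterating the lemma gives
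\[
\|P_{2^j}^lx\|\le\delta\|x\|+C2^{jn}|x|_E,\qquad1\le l\le n .
\]
By the binomial theorem, $F_j:=I-(I-P_{2^j})^n$ then satisfies
\begin{equation}\label{Fj}
\|F_jx\|\le2^{-n-1}\|x\|+C2^{jn}|x|_E .
\end{equation}
In \eqref{dilation}, $F_j$ corresponds to $1-q_j^n$, where $q_j:=i\omega/(2^j+i\omega)$. We have
\[
|q_j|\le\min\Big\{1,\frac{|\omega|}{2^j}\Big\},\qquad
|1-q_j^n|\le\min\Big\{1+\frac{|\omega|}{2^j},\frac{n2^j}{|\omega|}\Big\}.
\]
The factors $1-q_j^n$ with $2^j\le|\omega|/n$ have modulus at most one. The sum of $|\omega|/2^j$ over the remaining $j$ is at most $2n$. Therefore \eqref{dilation}, followed by iteration of \eqref{Fj}, yields
\begin{equation}\label{Fprod}
|F_j\cdots F_Nx|_E\le e^{2n}|x|_E,\qquad
\|F_j\cdots F_Nx\|\le2^{-(n+1)(N-j+1)}\|x\|+C2^{jn}|x|_E .
\end{equation}

Let $u:=R^{n-1}v$, $u_0:=u$ and $u_{j+1}:=(I-F_j)u$. With the empty product equal to $I$, telescoping gives
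\begin{equation}\label{tele}
u=\sum_{j=0}^{N+1}F_j\cdots F_Nu_j .
\end{equation}
Since $n\ge2$,
\[
2^{j(n-1)}|q_j|^n|1+i\omega|^{1-n}\le\min\Big\{\frac{|\omega|}{2^j},\frac{2^j}{|\omega|}\Big\}.
\]
The right-hand side is square summable in $j$, uniformly in $\omega$. By \eqref{dilation}, the numbers $c_j:=2^{j(n-1)}|u_j|_E$ satisfy $\sum_jc_j^2\le C|v|_E^2$.

For $m\ge0$, let $Q_m$ be the spectral projection of $E$ for $[0,4^{-mn}]$. Then $|Q_mx|_E\le2^{-mn}\|x\|$ and $|Q_mx|_E\le|x|_E$. We apply $Q_m$ to \eqref{tele}, using the first bound for $j\le m$ and the second for $j>m$. By \eqref{Fprod}, letting $N\to\infty$ gives
\[
|Q_mu|_E\le C\sum_{j\ge0}\min\{1,2^{(j-m)n}\}|u_j|_E,
\quad\text{and hence}\quad
2^{m(n-1)}|Q_mu|_E\le C\sum_{j\ge0}2^{-|j-m|}c_j .
\]
If $4^{-(m+1)n}<\mu\le4^{-mn}$, then $\mu^{1/n}\le4^{(m+1)(n-1)}\mu$. The spectral theorem and Young's convolution inequality now show that
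\[
\|E^{1/(2n)}u\|^2\le4^{n-1}\sum_{m\ge0}4^{m(n-1)}|Q_mu|_E^2\le C|v|_E^2 .
\]
Since $R^nv=BE^{1/(2n)}u$, this proves \eqref{key}.

\emph{Part 2.} Let $r:=2\theta-1\in(1-\frac1n,1]$. Define $\gamma_0:=0$ and $\gamma_{j+1}:=1+r\gamma_j$. The increments $\gamma_{j+1}-\gamma_j=r^j$ lie in $(0,1]$, and their sum exceeds $n$. Choose an even integer $d$ with $\gamma_{d-1}>n$.

On $\mathbb C^d$, with standard basis $e_0,\dots,e_{d-1}$, let $Je_j:=e_{j+1}-e_{j-1}$, where $e_{-1}=e_d=0$. The matrix $J$ is real and skew-symmetric, and $\|J\|\le2$. It is invertible because $d$ is even. For $\lambda\in\{4,4^2,\dots\}$, put
\[
W_\lambda:=\operatorname{diag}(\lambda^{\gamma_0},\dots,\lambda^{\gamma_{d-1}}),\qquad
E_\lambda:=W_\lambda^{-2},\qquad A_\lambda:=\lambda W_\lambda^{-1}J^{-1}W_\lambda^{-1}.
\]
Let $E$ and $A$ be the orthogonal sums of these matrices. The $(j,k)$ entry of $A_\lambda$ is $\lambda^{1-\gamma_j-\gamma_k}(J^{-1})_{jk}$. It vanishes for $j=k=0$, and otherwise $\gamma_j+\gamma_k\ge1$. Thus $A$ is bounded and skew-adjoint.

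Next,
\begin{equation}\label{neumann}
(E_\lambda-A_\lambda)^{-1}E_\lambda^\theta=W_\lambda(I-\lambda J^{-1})^{-1}W_\lambda^{-r},\qquad
(I-\lambda J^{-1})^{-1}=-\sum_{l\ge1}\lambda^{-l}J^l .
\end{equation}
Since $J$ is tridiagonal, the $(j,k)$ entry of the series is $O(\lambda^{-\max\{1,j-k\}})$. Also,
\[
\gamma_j-r\gamma_k=1+\gamma_j-\gamma_{k+1}\le\max\{1,j-k\}.
\]
Hence the matrices $(E_\lambda-A_\lambda)^{-1}E_\lambda^\theta$ are uniformly bounded, and $(E,A)$ is $\mu^\theta$-admissible.

The vector $v:=(\lambda^{n-\gamma_{d-1}}e_0)_\lambda$ is square summable. Suppose that $z:=ER^nv\in ED_n$ has a mild solution $x$ on $[0,T)$, and fix $0<\tau<T$. Each block solves an ordinary differential equation, so that almost everywhere
\[
x_\lambda(t)=\lambda^{n-\gamma_{d-1}}W_\lambda e^{\lambda tJ^{-1}}(I-\lambda J^{-1})^{-n}e_0 .
\]
By \eqref{neumann}, the last coordinate of $x_\lambda(t)$ is $(-1)^ng(\lambda t)+O(1/\lambda)$, uniformly in $t$, where
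\[
g(t):=\langle e^{tJ^{-1}}J^ne_0,e_{d-1}\rangle .
\]
If $g$ vanished identically, then $\langle J^{n-l}e_0,e_{d-1}\rangle=0$ for all $l\ge0$. This is impossible, since $J^{d-1-n}$ is a polynomial in $J^{-1}$ and $\langle J^{d-1}e_0,e_{d-1}\rangle=1$.

Thus $g$ is a nonzero finite sum of exponentials with imaginary exponents. It is bounded, and $|g|^2$ has positive mean value. Consequently,
\[
\liminf_{\lambda\to\infty}\int_0^\tau\|x_\lambda(t)\|\,dt\ge\liminf_{\lambda\to\infty}\int_0^\tau|g(\lambda t)|\,dt>0 .
\]
However, $\|x_\lambda(t)\|\le\|x(t)\|$ and $x_\lambda(t)\to0$ for almost every $t$. This contradicts the dominated convergence theorem.
\end{proof}

\begin{rem}
For $n=1$, the first part of Theorem \ref{thm-index} is a version of Showalter's theorem. The second part shows that the exponent $1/2$ in \eqref{sho} cannot be increased if every $z\in ED$ is to have a solution. For $n\ge2$, the range condition in the first part is weaker than \eqref{sho}. Neither the regularity assumed in \cite{EJM,MZ} nor the closed range assumed in \cite{ABJM} is needed.
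\end{rem}

\section{Conclusion}

We have determined which range conditions $\ran\varphi(E)\subseteq\ran(E-A)$, with $\varphi$ a gauge, can replace the closed-range assumption in the existence theory of irregular dissipative DAEs. Every $\varphi$-admissible system has solutions for a dense set of initial values in $\overline{ED}$ precisely when $1/\varphi$ is integrable at zero. Otherwise there are admissible systems, including conservative ones, without any nonzero solution. For $\varphi(\mu)=\mu^\theta$ with $0<\theta<1$, the least positive number of consistency conditions that suffices for all admissible systems is $\lceil1/(2-2\theta)\rceil$.

Two questions are not addressed here. The first is the optimal gauge for smaller classes, such as sectorial operators $A$ of a given angle. The second is the exact time regularity that an inhomogeneous term must have under a fractional range condition.

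\begin{thebibliography}{99}

\bibitem{MMW} C. Mehl, V. Mehrmann, and M. Wojtylak, ``Spectral theory of infinite dimensional dissipative Hamiltonian systems,'' arXiv:2405.11634, 2024.

\bibitem{MZ} V. Mehrmann and H. Zwart, ``Abstract dissipative Hamiltonian differential-algebraic equations are everywhere,'' arXiv:2311.03091, 2023.

\bibitem{EJM} M. Erbay, B. Jacob, and K. Morris, ``On the Weierstra\ss{} form of infinite dimensional differential algebraic equations,'' arXiv:2402.17560, 2024.

\bibitem{GR} H. Gernandt and T. Reis, ``A pseudo-resolvent approach to abstract differential-algebraic equations,'' arXiv:2312.02303, 2023.

\bibitem{JM} B. Jacob and K. Morris, ``On solvability of dissipative partial differential-algebraic equations,'' arXiv:2204.10599, 2022.

\bibitem{EJMRT} M. Erbay, B. Jacob, K. Morris, T. Reis, and C. Tischendorf, ``Index concepts for linear differential-algebraic equations in finite and infinite dimensions,'' arXiv:2401.01771, 2024.

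\bibitem{Sho} R. E. Showalter, \emph{Hilbert Space Methods for Partial Differential Equations}. Pitman, 1977.

\bibitem{ABJM} A. Alalabi, L. Bociu, B. Jacob, and K. Morris, ``On solvability of irregular infinite-dimensional differential-algebraic equations,'' arXiv:2611.12721, 2026.

\bibitem{Bea} R. Beals, ``On the abstract Cauchy problem,'' \emph{J. Funct. Anal.}, vol. 10, pp. 281--299, 1972.

\bibitem{Cha} J. Chazarain, ``Probl\`emes de Cauchy abstraits et applications \`a quelques probl\`emes mixtes,'' \emph{J. Funct. Anal.}, vol. 7, pp. 386--446, 1971.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem{deL} R. deLaubenfels, \emph{Existence Families, Functional Calculi and Evolution Equations}, Lecture Notes in Mathematics 1570. Springer, 1994.

\bibitem{ITM} C. T. Ionescu Tulcea and G. Marinescu, ``Th\'eorie ergodique pour des classes d'op\'erations non compl\`etement continues,'' \emph{Ann. of Math.}, vol. 52, pp. 140--147, 1950.

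\bibitem{Koo} P. Koosis, \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem{Tro} S. Trostorff, ``Semigroups associated with differential-algebraic equations,'' arXiv:1905.11197, 2019.

\bibitem{Tes} G. Teschl, \emph{Jacobi Operators and Completely Integrable Nonlinear Lattices}. American Mathematical Society, 2000.

\bibitem{SNF} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.

\end{thebibliography}
\end{document}
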